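# The Limits of Certifying the Expected RIP of the Modulated Wideband Converter

Claude

*Autonomous unpublished manuscript*

*Abstract*—The expected restricted isometry property (ExRIP) gives a conditioning guarantee that can be computed from the sign patterns of the modulated wideband converter. The criterion of Mishali and Eldar is a quartic inequality in the signs. With $m$ channels and distortion $\delta$, it bounds the failure probability by roughly $1/(m\delta^2)$. We determine how far guarantees of this type can be improved. Fix $\delta$ and a symmetric sub-Gaussian law for the nonzeros. Let the sparsity be $m^\kappa$ and the pattern length $m^\nu$, with $1/2<\kappa<1<\nu$, and put
$$\Lambda=\max\Big\{\frac{2\kappa+1}{4},\ \frac{4\kappa+2-\nu}{6},\ \kappa+1-\nu\Big\}.$$
For $\lambda<\Lambda$, a polynomial inequality of bounded degree certifies failure probability at most $\exp(-m^\lambda)$ and holds for almost all patterns. For $\lambda>\Lambda$, every such certificate holds for a vanishing fraction of the patterns, although almost all patterns never fail. This lower bound is unconditional. For $\nu>\kappa+1/2$, it extends to all polynomial-time tests under the bipartite planted clique hypothesis.

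*Index Terms*—Certification, compressed sensing, expected restricted isometry property, modulated wideband converter, polynomial threshold functions.

## I. INTRODUCTION

Sub-Nyquist sampling hardware is built around one fixed sensing matrix. In the modulated wideband converter (MWC) [2], this matrix is determined by the sign patterns that mix the input in $m$ parallel channels. Random patterns are well conditioned with high probability, but a designer needs a guarantee for the patterns actually installed. Mishali and Eldar [1] introduced the ExRIP for this purpose. It asks that the matrix nearly preserve the norm of a random sparse vector. They bounded the probability of failure by three correlation measures, and proposed to select patterns by computing these measures.

In this paper, we ask how small a failure probability can be established by a computation of this kind. The bound of [1] is a polynomial of degree four in the signs. We allow any fixed degree, and ask that a non-negligible share of the patterns pass the test. Section II makes this precise, and Section III reviews the known guarantees.

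Our main result, stated in Section IV, is the exact limit in a polynomial scaling regime. For fixed distortion, symmetric sub-Gaussian nonzeros, sparsity between $\sqrt m$ and $m$, and patterns polynomially longer than $m$, the best certifiable failure probability is $\exp(-m^{\Lambda+o(1)})$. In Section V we attain it through a new ExRIP guarantee, which involves isometry constants of an order far below the sparsity. In Section VI we construct patterns that fail more often and that no bounded-degree certificate can screen out.

## II. THE MODULATED WIDEBAND CONVERTER

### A. Sensing

Each channel multiplies the input by a periodic waveform with $M\ge m$ signs per period, filters the product, and samples it. The patterns form the rows of $S\in\{\pm1\}^{m\times M}$. As in [1], we omit a diagonal factor and study
$$\Phi=SF/\sqrt{mM},\qquad G=\Phi^*\Phi-I,$$
where $F$ is the DFT matrix. Write $G_J$ for a principal submatrix, and define
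$$\delta_n=\max_{|J|\le n}\|G_J\|,\qquad \mu=\max_{i,j}|G_{ij}|,\qquad \rho=\frac{\|S\|^2}{M}=\frac mM\|\Phi\|^2 .$$
The isometry constant $\delta_n$ is allowed to exceed one. Since $\|\Phi\|_F^2=M$, we have $\rho\ge1$, and
$$\delta_n\le\min\{n\mu,\ \rho M/m\}.\tag{1}$$

Let $W$ be the real orthogonal $M\times M$ matrix whose columns are the normalized discrete cosines and sines. Its entries have modulus at most $\sqrt{2/M}$. Pairing conjugate frequencies gives two facts.

- **(W1)** For every $n$-sparse $v\in\mathbb C^M$ there are real $2n$-sparse $v',v''$ with $\|v'\|^2+\|v''\|^2=\|v\|^2$ and $m\|\Phi v\|^2=\|SWv'\|^2+\|SWv''\|^2$.
- **(W2)** For every $n$-sparse $\xi\in\{0,\pm1\}^M$ there is a $2n$-sparse $x$ with $\|x\|_\infty\le1$ and $SW\xi=\sqrt m\,\Phi x$.

### B. Certifying the ExRIP

Fix $\delta\in(0,1)$ and a symmetric, real or complex random variable $g$ with $\mathbb E|g|^2=1$ and $\mathbb Ee^{|g|^2/\sigma^2}\le2$ for some $\sigma$. Up to scaling, this covers the normal, uniform and Bernoulli laws of [1]. Let $u$ have a uniformly random support of size $K$, and independent copies of $g$ on that support. The ExRIP failure probability is
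$$\eta(S)=\mathbb P_u\big\{\,\big|\|\Phi u\|^2-\|u\|^2\big|>\delta\|u\|^2\big\}.$$

*Definition 1:* A degree-$d$ *certificate* of level $\eta_0$ is a real polynomial $f$ of degree at most $d$ in the entries of $S$, such that $f(S)>0$ implies $\eta(S)\le\eta_0$. Its *yield* is the fraction of sign matrices with $f(S)>0$.

We place no restriction on the coefficients of $f$. The yield is the chance that a randomly drawn set of patterns is approved.

Asymptotic statements refer to $m\to\infty$ with
$$K=m^{\kappa+o(1)},\qquad M=m^{\nu+o(1)},\qquad 1/2<\kappa<1<\nu.\tag{2}$$
The letters $c,C$ denote positive constants independent of $m,M,K$. For $\kappa<1/2$, the bound $\delta_K\le K\mu$ already proves $\eta(S)=0$ for typical patterns. In the range (2), a fraction $1-o(1)$ of the patterns still have $\eta(S)=0$, by (W1) and the RIP of $SW/\sqrt m$ [3]. The difficulty is to verify this for a given $S$.

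## III. KNOWN GUARANTEES

### A. Computable Bounds

Theorem 2 of [1] bounds $\eta(S)$ by an affine function of three measures $\alpha(S),\beta(S),\gamma(S)$, each quartic in the signs. It is therefore a degree-4 certificate, with level about $1/(m\delta^2)$.

The statistical RIP bounds of Gan et al. [4] and Tropp [5] use the coherence; see also [6]. Setting aside their normalization requirements, the typical value $\mu=m^{-1/2+o(1)}$ gives level $\exp(-m^{1-\kappa+o(1)})$.

For bounded values and positions drawn with replacement, one can apply the U-statistic inequality of Giné, Latała and Zinn [7]. For typical patterns, it gives an exponent of order $\min\{(K/\mu)^{1/2},(Km)^{1/3}\}$. The first term reappears below. The second is smaller in the range (2), and our guarantee removes it.

### B. Hardness of Certification

Certifying the RIP, a sufficient condition for $\eta(S)=0$, has been studied for other matrix ensembles. Koiran and Zouzias [8] and Wang, Berthet and Plan [9] gave reductions from planted subgraph problems. Ding et al. [10] gave low-degree evidence for Gaussian matrices. These works do not address how small a positive failure probability can be certified.

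Closest to our tools are the certificates for sparse singular values of Gaussian matrices. Diakonikolas, Hopkins, Pensia and Tiegel [11] improved on (1) by using Schatten norms. The Gaussian step of Lemma 1(c) is a case of their method. We prove it here because we need it as a polynomial majorant.

Our Gaussian planted model is a variant of those used for robust sparse PCA [12] and for planted sparse vectors [13]. Lower bounds against polynomial threshold tests are known in related Gaussian models [14]. For signs we use the noise sensitivity theorem of [15], together with the familiar principle that random restrictions make threshold functions nearly constant [16].

## IV. THE CERTIFIABLE EXPONENT

Define
$$\Lambda=\max\Big\{\frac{2\kappa+1}{4},\ \frac{4\kappa+2-\nu}{6},\ \kappa+1-\nu\Big\}.\tag{3}$$
Under (2), we have $1/2<\Lambda<\kappa$.

*Theorem 1:* Assume (2), with $\delta$ and $g$ fixed.

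(a) For every $\lambda<\Lambda$ there is a $d$ such that, for large $m$, some degree-$d$ certificate of level $\exp(-m^\lambda)$ has yield $1-o(1)$.

(b) For every $\lambda>\Lambda$ and every $d$ there is a $c>0$ such that, for large $m$, every degree-$d$ certificate of level $\exp(-m^\lambda)$ has yield at most $m^{-c}$.

Table I displays the three regimes of (3).

**TABLE I: The best certifiable value of $\ln(1/\eta)$, up to factors $m^{o(1)}$**

| Pattern length | $\ln(1/\eta)$ | Quantity that controls $\delta_n$ |
|---|---|---|
| $\nu\ge\kappa+1/2$ | $K^{1/2}m^{1/4}$ | coherence |
| $(2\kappa+4)/5\le\nu\le\kappa+1/2$ | $K^{2/3}m^{1/3}M^{-1/6}$ | four-cycles of the Gram matrix |
| $1<\nu\le(2\kappa+4)/5$ | $Km/M$ | spectral norm |

Part (a) rests on the following nonasymptotic guarantee, which applies to every set of patterns.

*Theorem 2:* There is a $c>0$, depending only on the law of $g$, with the following property. Let $M\ge3$, let $L$ be a positive integer, and put $s=\lceil L\ln M\rceil$. If
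$$\delta_1\le\delta/2,\qquad L\le cK,\qquad \rho s\le c\delta^2m,\qquad \sqrt{Ls}\;\delta_{2s}\le c\delta K,\tag{4}$$
then $\eta(S)\le e^{-L}$.

The last condition permits $\delta_{2s}$ to be much larger than one. Roughly, it says that no $s$ columns can together account for a distortion of $\delta K$. Conversely, if $s$ columns can do so, then $u$ hits all of them with suitable values with probability $M^{-O(s)}$. The proof of part (b) hides such columns.

For long patterns, the lower bound extends beyond polynomial inequalities. We use the following form of the bipartite planted clique hypothesis; see [17].

*Hypothesis BPC:* Fix $a<1/2$ and $b<\nu/2$. Every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing a uniform $m\times M$ sign matrix from one in which a random $\lceil m^a\rceil\times\lceil m^b\rceil$ submatrix has been set to $+1$.

*Theorem 3:* Assume (2), $\nu>\kappa+1/2$, and Hypothesis BPC. Let $\lambda>\Lambda$. A polynomial-time test that accepts only matrices with $\eta(S)\le\exp(-m^\lambda)$ accepts a uniform $S$ with probability $o(1)$.

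In this range every $\lambda<\Lambda$ is attained by computing only $\mu$ and $\rho$, through (1) and Theorem 2.

## V. CONSTRUCTING CERTIFICATES

### A. Proof of Theorem 2

Write $[X]_p=(\mathbb E|X|^p)^{1/p}$ and $Q(v)=\sum_{i\ne j}\bar v_iG_{ij}v_j$. For a vector $z$, let $\|z\|_{(p)}$ be the Euclidean norm of its $p$ largest entries in modulus. Constants in this proof depend only on the law of $g$.

*Step 1: Independent coordinates.* Select each position independently with probability $q=K/M$. Let $x$ carry independent copies of $g$ on the selected positions, and put $R=[Q(x)]_L$.

At least $K$ positions are selected with probability at least $1/2$, since $K$ is a median of their number. On this event, keeping $K$ of them at random produces a copy of $u$. The discarded values have mean zero, so Jensen's inequality gives
$$[Q(u)]_L\le2R.\tag{5}$$

Let $x'$ be an independent copy of $x$. For a uniformly random index set $I$, we have $Q(x)=4\,\mathbb E_I\,x_I^*Gx_{I^c}$. For fixed $I$, the variable $x_I^*Gx_{I^c}$ has the law of $\mathbb E[x^*Gx'\mid x_I,x'_{I^c}]$. Hence
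$$R\le4[x^*Gx']_L.\tag{6}$$

*Step 2: Linear forms.* For every fixed $z$ and positive integer $p$,
$$[z^*x]_p\le C\sqrt p\,\big(\sqrt q\,\|z\|+\|z\|_{(p)}\big).\tag{7}$$
Indeed, the $p$ largest entries contribute a sub-Gaussian sum with $p$th moment norm at most $C\sqrt p\|z\|_{(p)}$. The other entries satisfy $|z_j|\le h:=\|z\|_{(p)}/\sqrt p$. For such $j$, the real or imaginary part $X_j$ of $\bar z_jx_j$ satisfies
$$\mathbb Ee^{tX_j}\le1+q\big(e^{Ct^2|z_j|^2}-1\big)\le e^{C'qt^2|z_j|^2},\qquad |t|\le1/h.$$
Bernstein's bound shows that these entries contribute at most $C(\sqrt{pq}\|z\|+ph)$. This proves (7).

*Step 3: Two applications of (7).* Conditioning on $x$ in (6) gives
$$R\le C\sqrt L\,\Big(\sqrt q\,\big[\|Gx\|\big]_L+\big[\|Gx\|_{(L)}\big]_L\Big).\tag{8}$$
Since $\|\Phi\|\ge1$, every $v$ satisfies
$$\sqrt q\,\|Gv\|\le\sqrt{\rho K/m}\,\big(\|\Phi v\|+\|v\|\big).\tag{9}$$
We have $\mathbb Ee^{\|x\|^2/\sigma^2}\le(1+q)^M\le e^K$, so $[\|x\|^2]_L\le CK$. Also, $\|\Phi x\|^2\le2\|x\|^2+|Q(x)|$. The first term in the parentheses of (8) is therefore at most $C\sqrt{\rho K(K+R)/m}$.

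For the second term, take a $1/2$-net of the unit sphere on each support of size $L$. Their union $\mathcal N$ has at most $(25M)^L\le e^{Cs}$ elements, and $\|Gx\|_{(L)}\le2\max_{y\in\mathcal N}|(Gy)^*x|$. For $y\in\mathcal N$ we have $\|\Phi y\|^2\le1+\delta_{2s}$ and $\|Gy\|_{(s)}\le\delta_{2s}$. Applying (7) with $p=s$, and then (9), gives
$$\big[\|Gx\|_{(L)}\big]_L\le2|\mathcal N|^{1/s}\max_{y\in\mathcal N}\,[(Gy)^*x]_s\le C\sqrt s\,\Big(\sqrt{\rho K(1+\delta_{2s})/m}+\delta_{2s}\Big).$$
Thus
$$R\le C\sqrt{\frac{L\rho K(K+R)}m}+C\sqrt{\frac{Ls\rho K(1+\delta_{2s})}m}+C\sqrt{Ls}\,\delta_{2s}.$$

*Step 4: Conclusion.* By (4), the three terms are at most $C\sqrt c\,\delta(K+R)$, $Cc\delta K$ and $Cc\delta K$. For small $c$, it follows that $R\le C\sqrt c\,\delta K$. By (5) and Markov's inequality, $|Q(u)|\le\delta K/4$ except with probability $e^{-2L}$.

A Chernoff bound and $L\le cK$ give $\|u\|^2\ge K/2$ except with probability $e^{-2L}$. When both bounds hold,
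$$|u^*Gu|\le\delta_1\|u\|^2+|Q(u)|\le\delta\|u\|^2.$$
Finally, $2e^{-2L}\le e^{-L}$. ∎

### B. Polynomial Bounds on the Isometry Constants

Let $N\ge0$ be a function of a random matrix, and let $B>0$ be deterministic. We write $N\preceq B$ if the following holds for all multiples $r$ of some fixed integer. There is a polynomial $f_r$ in the matrix entries, of degree bounded in terms of $r$, such that
$$N^r\le f_r\ \text{ everywhere},\qquad \mathbb Ef_r\le C_r\,m^C B^r,$$
where $C$ does not depend on $r$.

This relation is preserved by sums, products and fixed roots. For products, use $(NN')^r\le(BB')^r(f_{2r}/B^{2r}+f'_{2r}/B'^{2r})$.

*Lemma 1:* Let $S$ be uniform and $m\le M\le m^{O(1)}$. Then:

(a) $\mu\preceq m^{-1/2}$.

(b) $\rho\preceq1$.

(c) If $\sqrt M\le s\le m$, then $\delta_s\preceq s^{1/2}M^{1/4}m^{-1/2}$.

*Proof:* Each $G_{ij}$ is an average over the rows of $m$ independent centered variables. Their moments are bounded, by Khintchine's inequality. Hence $\mathbb E|G_{ij}|^r\le C_rm^{-r/2}$, and $f_r=\sum_{i,j}|G_{ij}|^r$ proves (a) for even $r$. For (b), take $f_r=\operatorname{tr}(SS^T/M)^r$ and use the standard bound $\mathbb E\|S\|^{2r}\le C_rM^r$. Both arguments also apply to Gaussian matrices.

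We prove (c) in three steps.

*Step 1: Passing to Gaussian entries.* Put $n=2s$ and $N(Y)=\max_{|J|\le n}\|Y_J\|^2/m$, where $Y_J$ is a column submatrix. By (W1), $\delta_s\le1+N(SW)$.

Let $\Gamma$ have independent entries, each the modulus of a standard normal. With $\circ$ denoting the entrywise product, $Y=(S\circ\Gamma)W$ is standard Gaussian, and $\mathbb E[Y\mid S]=\sqrt{2/\pi}\,SW$. Suppose that $N(Y)^r\le f_r(Y)$ everywhere. By convexity,
$$N(SW)^r\le(\pi/2)^r\,\mathbb E[f_r(Y)\mid S].$$
The right side is a polynomial in $S$, with mean $(\pi/2)^r\,\mathbb Ef_r(Y)$. The bound in (c) is at least one, so it suffices to prove that bound for $N(Y)$.

*Step 2: Four-cycles.* Let $y_j$ be the columns of $Y/\sqrt m$, and let $H$ be their Gram matrix with the diagonal set to zero. Let $\mu'$ be the largest entry of $|Y^TY/m-I|$. Then
$$\mu'\preceq m^{-1/2},\qquad \|H\|\preceq M/m,\qquad N(Y)\le1+\mu'+\max_{|J|\le n}\|H_J\|.$$

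Expand $\operatorname{tr}H_J^4=\sum H_{ij}H_{jk}H_{kl}H_{li}$. Terms with $i=k$ or $j=l$ contribute at most $2n^3\mu'^4$. The other nonzero terms have distinct indices and equal $\operatorname{tr}(P_iP_jP_kP_l)$, where $P_j=y_jy_j^T$.

Put $P_j^\circ=P_j-I/m$. Expanding the centered product gives
$$\operatorname{tr}(P_iP_jP_kP_l)=\operatorname{tr}(P_i^\circ P_j^\circ P_k^\circ P_l^\circ)+\frac1m\Delta_{ijkl}+E_{ijkl}.$$
Here $\Delta_{ijkl}$ is the sum of the four triangle products of $H$ on $\{i,j,k,l\}$, and $|E_{ijkl}|\le E:=6\mu'^2/m^2+5(1+\mu')/m^3$.

Summed over distinct indices in $J$, each triangle gives $(|J|-3)\operatorname{tr}H_J^3$. Moreover, $|\operatorname{tr}H_J^3|\le\|H\|n^2\mu'^2$. Define an $M^2\times M^2$ matrix by
$$A_{(i,k),(j,l)}=\operatorname{tr}(P_i^\circ P_j^\circ P_k^\circ P_l^\circ)$$
for distinct indices, and by zero otherwise. Testing $A$ on the indicator of $J\times J$ yields
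$$\|H_J\|^4\le2n^3\mu'^4+n^2\|A\|+\frac{4n^3}{m}\|H\|\mu'^2+n^4E.$$
Since $n\le2m\le2M$, every term except the second is $\preceq n^2M/m^2$. It remains to show that $\|A\|\preceq M/m^2$.

*Step 3: The norm of $A$.* Write $Y=8^{-1/2}\sum_{e=1}^8Y^{(e)}$ with independent standard Gaussian matrices. For $e\ne e'$,
$$\mathbb E\big[Y^{(e)}_{aj}Y^{(e')}_{bj}\mid Y\big]=(Y_{aj}Y_{bj}-1_{a=b})/8=mP_j^\circ(a,b)/8.$$
Distinct columns are independent. Therefore $m^4A=8^4\,\mathbb E[\tilde A\mid Y]$, where for distinct $i,j,k,l$,
$$\tilde A_{(i,k),(j,l)}=\sum_{a,b,c,d}Y^{(1)}_{ai}Y^{(2)}_{aj}Y^{(3)}_{bj}Y^{(4)}_{bk}Y^{(5)}_{ck}Y^{(6)}_{cl}Y^{(7)}_{dl}Y^{(8)}_{di},$$
and the other entries vanish. The eight factors are the edges of the cycle $i,a,j,b,k,c,l,d$.

We use the iterated noncommutative Khintchine inequality [18], [19]. For even $r$, it bounds the $r$th moment of the Schatten $r$-norm of $\tilde A$ by $C_r$ times the largest $r$th power of the Schatten $r$-norm of a *flattening*. A flattening is obtained from the coefficient array by appending the index of each factor to either the row index $(i,k)$ or the column index $(j,l)$.

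Fix a flattening. Let $V_1$ and $V_2$ be the sets of cycle vertices that occur in its row and column indices. Dropping the distinctness condition can only increase its operator norm, since its entries are nonnegative. Apart from zero rows and columns, it then becomes a direct sum of all-ones blocks, one for each labeling of $V_1\cap V_2$. Its squared norm is
$$M^4m^4\Big/\prod_{v\in V_1\cap V_2}n_v,$$
where $n_v=M$ for $v\in\{i,j,k,l\}$ and $n_v=m$ otherwise.

Each of the four two-edge paths from $\{i,k\}$ to $\{j,l\}$ meets $V_1\cap V_2$. A vertex with $n_v=M$ lies on two paths. A vertex with $n_v=m\ge\sqrt M$ lies on one. The product is thus at least $M^2$, and the norm is at most $Mm^2$.

All flattenings have polynomial size. By Jensen's inequality, $\mathbb E\operatorname{tr}(AA^T)^{r/2}\le C_rm^C(M/m^2)^r$, as required. ∎

### C. Proof of Theorem 1(a)

We may assume $\lambda>0$. Put $L=\lceil m^\lambda\rceil$ and $s=\lceil L\ln M\rceil$. We first find a $B$ with $\delta_{2s}\preceq B$ and $sB\le m^{-2\epsilon}K$ for some $\epsilon>0$.

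- If $\lambda<(2\kappa+1)/4$, take $B=s/\sqrt m$, by (1) and Lemma 1(a).
- If $\lambda<\kappa+1-\nu$, take $B=M/m$, by (1) and Lemma 1(b).
- Otherwise $(2\kappa+1)/4\le\lambda<(4\kappa+2-\nu)/6$. This forces $\nu<\kappa+1/2$, and hence $\nu/2<\lambda<1$. Lemma 1(c) applies to $2s$, and we take $B=s^{1/2}M^{1/4}m^{-1/2}$.

Decrease $\epsilon$ so that $\epsilon<(1-\lambda)/2$. Let $f^{(1)},f^{(2)},f^{(3)}$ majorize the $r$th powers of $\mu,\rho,\delta_{2s}$, with respective bounds $B_1=m^{-1/2}$, $B_2=1$, $B_3=B$. Set
$$f=1-\sum_{i=1}^3\frac{f^{(i)}}{(m^\epsilon B_i)^r}.$$
If $f(S)>0$, each of the three quantities is below $m^\epsilon B_i$. Then (4) holds for large $m$, so $\eta(S)\le e^{-L}$. For a sufficiently large fixed $r$, the sum has mean $o(1)$. Markov's inequality shows that the yield is $1-o(1)$. ∎

## VI. PATTERNS THAT DEFEAT THE CERTIFICATES

### A. A Few Columns Force Failure

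*Lemma 2:* There are $C_0,c_0>0$, depending only on the law of $g$, with the following property. Let $S$ have independent, possibly biased, sign entries. Let $y$ be a real unit vector, and let $\xi\in\{0,\pm1\}^M$ be $2k$-sparse, with $4k\le K$. If
$$y^T(\mathbb ES)W\xi\ge C_0\sqrt{mK},$$
then $\eta(S)\ge(c_0/M)^{4k}$ with probability at least $1-1/m$.

*Proof:* The variance of $y^TSW\xi$ is at most $\|W\xi\|^2\le2k$. By Chebyshev's inequality, $y^TSW\xi\ge C_0\sqrt{mK}/2$ with probability at least $1-1/m$. Fix such an $S$, and put $z_j=y^T\Phi_j$. By (W2), some set $J$ with $|J|\le4k$ satisfies
$$\sum_{j\in J}|z_j|\ge C_0\sqrt K/2.$$
Averaging over a common phase shows that there are signs $\sigma_j$ with $|\sum_J\sigma_jz_j|\ge(2/\pi)\sum_J|z_j|$.

Choose $u_0\ne0$ in the support of $g$. The disc $\mathcal D$ of radius $|u_0|/4$ around $u_0$ has probability $p_0>0$. With probability at least $(p_0/M)^{|J|}$, the support of $u$ contains $J$ and $u_j\in\sigma_j\mathcal D$ for all $j\in J$. On this event,
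$$\|\Phi u_J\|\ge\Big|\sum_Jz_ju_j\Big|\ge\Big(\frac2\pi-\frac14\Big)|u_0|\sum_J|z_j|\ge C_0|u_0|\sqrt K/6.$$

Conditionally, the remainder $u'=u-u_J$ is symmetric, and $\|u'\|^2\le4K$ with probability at least $3/4$. One of the vectors $\Phi(u_J\pm u')$ is at least as long as $\Phi u_J$. So with conditional probability at least $3/8$,
$$\|\Phi u\|\ge C_0|u_0|\sqrt K/6,\qquad \|u\|^2\le(4+2|u_0|^2)K.$$
For large $C_0$ this gives $\|\Phi u\|^2>2\|u\|^2$, which is a failure. ∎

### B. Hiding the Columns

For a set $A$ of matrix positions, let $S_A$ denote the product of the corresponding entries.

*Lemma 3:* Assume (2) and $\lambda>\Lambda$. There are $\epsilon>0$ and a random sign matrix $S^1$ with the following properties.

(a) For every fixed $D$, the weight $w_D=\sum_{1\le|A|\le D}(\mathbb ES^1_A)^2$ tends to zero.

(b) Independently of $S^1$, draw a uniform sign matrix $S^0$ and a set $\mathcal I$ that contains each position independently with probability $m^{-\epsilon}$. Let $S$ equal $S^1$ on $\mathcal I$ and $S^0$ elsewhere. Then $\eta(S)>\exp(-m^\lambda)$ with probability $1-O(1/m)$.

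*Proof:* Choose $b$ with $\Lambda<b<\min\{\lambda,\kappa\}$. By (3), for sufficiently small $\epsilon>0$,
$$\kappa-b+5\epsilon<\min\Big\{b-\frac12,\ \frac b2+\frac\nu4-\frac12,\ \nu-1\Big\},\qquad \kappa+5\epsilon<\nu.\tag{10}$$
Put
$$k=\lceil m^b\rceil,\quad \theta=m^{\kappa-b+5\epsilon},\quad \tau=k/M,\quad a^2=\theta m/k,\quad \zeta=\tau a^2,\quad T=m^\epsilon.$$
By (10),
$$\frac{a^4}{m}=\frac{\theta^2m}{k^2}\to0,\qquad \frac{M\tau^2a^8}{m^2}=\frac{\theta^4m^2}{k^2M}\to0,\qquad \zeta=\frac{\theta m}M\to0.\tag{11}$$
These limits correspond to the three rows of Table I.

*Construction.* Draw the following independently: $y$ uniform on $\{\pm m^{-1/2}\}^m$; a standard Gaussian $m\times M$ matrix $X$; and entries $\xi_j$, equal to $\pm1$ with probability $\tau/2$ each and zero otherwise. Set
$$Y=\big(I-(1-\sqrt{1-\zeta})\,yy^T\big)X+a\,y\xi^T,\qquad Z=YW^T.$$
Shrinking the noise along $y$ cancels the effect of the planted columns on the second moments. Given these variables, let $S^1$ have independent signs whose means are the entries of $Z/T$, clipped to $[-1,1]$.

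Except with probability $e^{-ck}$, the vector $\xi$ has between $k/2$ and $2k$ nonzeros. In that case the planted part of each entry of $Z$ has modulus at most $\sqrt{8\theta k/M}=o(1)$. The Gaussian part has variance at most one. Thus no clipping occurs, except with probability $\exp(-m^c)$.

*Proof of (a).* Fixed moments of the entries of $Z$ are polynomially bounded. By Cauchy–Schwarz, $\mathbb ES^1_A$ differs from $T^{-|A|}\mathbb EZ_A$ by a superpolynomially small amount, uniformly over $|A|\le D$.

The monomials $Z_A$ are among the orthonormal Hermite polynomials $h_\omega(Z)$. An orthogonal change of variables acts orthogonally on the Hermite polynomials of each degree. It therefore suffices to prove, for every fixed $n\ge1$, that
$$\Sigma_n:=\sum_{|\omega|=n}\big(\mathbb Eh_\omega(Y)\big)^2\to0.$$

Given $y$, the columns $Y_j$ are independent, and $\mathbb E[e^{\langle t,Y_j\rangle-\|t\|^2/2}\mid y]=\psi(\langle t,y\rangle)$, where
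$$\psi(z)=e^{-\zeta z^2/2}\,(1-\tau+\tau\cosh az)=\sum_{n\ge0}c_nz^n.$$
The odd coefficients vanish, $c_0=1$, and $c_2=0$ by the choice of $\zeta$. Also $|c_n|\le C_n\tau a^n$ for $n\ge1$.

Comparing coefficients gives $\mathbb E[h_\omega(Y_j)\mid y]=c_{|\omega|}\,|\omega|!\,y^\omega/\sqrt{\omega!}$. With $y'$ an independent copy of $y$, the multinomial theorem yields
$$\Sigma_n=\mathbb E\langle y,y'\rangle^n\sum_{n_1+\dots+n_M=n}\ \prod_jn_j!\,c_{n_j}^2.$$
A nonzero summand has some number $i\ge1$ of nonzero parts, each at least four, so $n\ge4i$. There are at most $C_nM^i$ such summands, and $|\mathbb E\langle y,y'\rangle^n|\le C_nm^{-n/2}$. Hence, by (11),
$$\Sigma_n\le C_n\sum_{1\le i\le n/4}(M\tau^2)^i\Big(\frac{a^4}m\Big)^{n/2}\le C_n\sum_{1\le i\le n/4}\Big(\frac{M\tau^2a^8}{m^2}\Big)^i\to0.$$

*Proof of (b).* Given $(y,\xi,X)$, and in the absence of clipping, $S$ has independent entries with mean $Z/T^2$. Moreover,
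$$y^TZW\xi=y^TY\xi=a\|\xi\|^2+\sqrt{1-\zeta}\;y^TX\xi.$$
Since $a^2k=\theta m\ge m$, this is at least $ak/4$ with probability $1-O(1/m)$. Finally,
$$ak/T^2=\sqrt{\theta mk}/T^2=m^{\epsilon/2+o(1)}\sqrt{mK}.$$
Lemma 2 applies, and $(c_0/M)^{4k}>\exp(-m^\lambda)$ because $b<\lambda$. ∎

### C. Proof of Theorem 1(b)

We use two facts about a polynomial $f$ of degree at most $d$ on the uniform cube, in any dimension.

- Hypercontractivity gives $[f]_4\le3^{d/2}[f]_2$ and $[f]_2\le e^d[f]_1$ [20, Ch. 9].
- If each coordinate is flipped independently with probability $t$, the indicator of $f>0$ changes with probability at most $C_d\,t^{1/(4d+6)}$ [15].

Let $f$ be a degree-$d$ certificate of level $\exp(-m^\lambda)$, and use the notation of Lemma 3. The *restriction* $\mathcal R$ consists of $\mathcal I$ and the entries of $S^0$ outside $\mathcal I$. Let $f_{\mathcal R}$ be the resulting polynomial in the entries on $\mathcal I$. Let $p_{\mathcal R}$ be the fraction of their assignments for which $f_{\mathcal R}>0$. The yield of $f$ is $\mathbb Ep_{\mathcal R}$.

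Put $\epsilon_0=e^{-2d}/64$. Call $\mathcal R$ *exceptional* if $\mathbb P\{f(S)>0\mid\mathcal R\}>\epsilon_0$. Since $f$ is a certificate, Lemma 3(b) and Markov's inequality show that this has probability $O(1/m)$.

We claim that, for large $m$, every other restriction satisfies $p_{\mathcal R}\le1-\epsilon_0$. Suppose not. Then $f_{\mathcal R}\not\equiv0$, and we normalize it to have unit second moment under the uniform law. Write $\mathbb E_0$ for expectation under that law, and $\mathbb E_1$ for expectation under the law of $S^1$ on $\mathcal I$.

The negative part of $f_{\mathcal R}$ has uniform mean at most $\sqrt{\epsilon_0}$. Hence
$$\mathbb E_0f_{\mathcal R}\ge e^{-d}-2\sqrt{\epsilon_0}=\tfrac34e^{-d}.$$
Expand $f_{\mathcal R}$ and $f_{\mathcal R}^2$ in multilinear monomials. Cauchy–Schwarz and Lemma 3(a) give
$$\mathbb E_1f_{\mathcal R}\ge\tfrac34e^{-d}-\sqrt{w_{2d}},\qquad \mathbb E_1f_{\mathcal R}^2\le1+3^d\sqrt{w_{2d}}\le2.$$
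Since $\mathcal R$ is not exceptional, Cauchy–Schwarz also gives $\mathbb E_1f_{\mathcal R}\le\sqrt{2\epsilon_0}<e^{-d}/4$. This is a contradiction for large $m$, and the claim follows.

Now take two independent uniform completions of $\mathcal R$. Each is a uniform sign matrix, and they differ by independent flips with probability $m^{-\epsilon}/2$. The noise sensitivity bound gives
$$\mathbb E\big[2p_{\mathcal R}(1-p_{\mathcal R})\big]\le C_d\,m^{-\epsilon/(4d+6)}.$$
Combining this with the claim,
$$\mathbb Ep_{\mathcal R}\le O(1/m)+\epsilon_0^{-1}\,\mathbb E\big[p_{\mathcal R}(1-p_{\mathcal R})\big]\le m^{-c}.\qquad∎$$

### D. Proof of Theorem 3

Here $\Lambda=(2\kappa+1)/4<\nu/2$. Choose $b$ with $\Lambda<b<\min\{\lambda,\kappa,\nu/2\}$. Then choose $0<a<1/2$ with $2b+a-1>\kappa$. Put $n=\lceil m^a\rceil$, $k=\lceil m^b\rceil$ and $T=\ln m$.

Given a sign matrix $X$, form $Z=(X\circ\Gamma)W^T$, with $\Gamma$ as in Lemma 1. Draw independent signs $S$ whose means are the entries of $Z/T$, clipped to $[-1,1]$. This takes polynomial time; using polynomially many bits of precision changes the law of $S$ by $o(1)$ in total variation.

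If $X$ is uniform, then $Z$ is standard Gaussian and $S$ is uniform.

Suppose instead that $X$ has a planted block $I\times J$. Each entry of $Z$ is a Gaussian of variance at most one, plus a term of modulus at most $\sqrt{2/M}\sum_{j\in J}\Gamma_{ij}$. With high probability all these additional terms are $O(k/\sqrt M)=o(1)$, and no clipping occurs. For $y=1_I/\sqrt n$ and $\xi=1_J$, we have with high probability
$$\frac{y^TZW\xi}{T}=\frac1{T\sqrt n}\sum_{I\times J}\Gamma_{ij}\ge\frac{k\sqrt n}{2T}\ge C_0\sqrt{mK}.$$
By Lemma 2, $\eta(S)>\exp(-m^\lambda)$ with probability $1-o(1)$, and the test rejects.

The test therefore distinguishes the two laws of $X$ with advantage at least its acceptance probability on uniform $S$, minus $o(1)$. Hypothesis BPC completes the proof. ∎

We close with the limits of these results. They are asymptotic, and we have not optimized constants for the dimensions tabulated in [1]. Theorem 2 applies when $M$ is proportional to $m$, but our lower bounds require $\nu>1$. The lower bounds also concern tests that approve a non-negligible share of all patterns. They leave open whether a rare algebraic family admits a stronger guarantee through an argument specific to that family.
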